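# Sharp limits on fold change estimation in single-cell CRISPR screens with an inexact guide RNA model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-cell CRISPR screen, perturbation status must be inferred from a guide RNA (gRNA) count. Barry, Roeder and Katsevich showed that thresholding this count produces a bias-variance tradeoff, and they avoided the tradeoff with a parametric model, GLM-EIV. We determine how well any method can estimate the log fold change when the perturbation log odds supplied by the gRNA model are correct only to within $\varepsilon$. We assume a correct Poisson or negative binomial expression model with bounded parameters, a fold change below two, and gRNA counts that are sufficiently informative given $\varepsilon$. We find the optimal confidence interval length at each effect size, up to constants. It is governed by the smaller of a threshold tradeoff and a second-moment term.

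For a fixed covariate-free count model and a fixed small $\varepsilon>0$, the minimax rate is $n^{-1/4}$, and GLM-EIV can be inconsistent even when it fits the gRNA distribution exactly. For rare perturbations satisfying a margin condition with exponent $\alpha$, the rate at fixed $\varepsilon>0$ is $N^{-(2\alpha+1)/(4\alpha+4)}$, where $N$ is the effective number of perturbed cells. In that setting, matching the optimum at every effect size without knowing $\varepsilon$ costs a factor of exact order $(\log\log N)^{\alpha/(2\alpha+1)}$.

*Keywords:* CRISPR, single-cell, measurement error, mixture model, minimax lower bound

## 1. Introduction

Single-cell CRISPR screens measure how a genetic perturbation changes the expression of a gene. The experimenter does not see which cells were perturbed. Each cell instead reports a gRNA count, and background reads make this count an imperfect indicator.

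Barry, Roeder and Katsevich (2024), henceforth BRK, studied the common practice of thresholding the count. They found that it attenuates the estimated effect and that the threshold trades bias against variance. Their alternative, GLM-EIV, fits one generalized linear model to the gRNA counts and another to the gene counts, linked by the latent perturbation. It needs no threshold, but it relies on the gRNA model to say how likely each cell is to be perturbed. BRK examined misspecification of that model by simulation. This leaves open whether the tradeoff is a defect of thresholding, or a feature of the problem that reappears when the gRNA model is inexact.

We answer this question under the assumptions of Section 2: a correct expression model with bounded parameters, a fold change below two, and sufficiently informative gRNA counts. There are two main results.

First, we prove a finite-sample lower bound for all methods. It holds even at data generated exactly from GLM-EIV, provided the method must remain valid when the perturbation log odds are off by $\varepsilon$. The bound contains a threshold tradeoff. The expression model can improve on that tradeoff only by an explicit amount, which depends on the effect size and the expression level.

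Second, we attain the bound. Our procedure discards ambiguous cells and combines the resulting estimate with a quadratic moment equation that holds whatever the gRNA distribution.

The resulting formula quantifies BRK's distinction between low and high background contamination. When enough cells can be classified almost with certainty, an inexact gRNA model costs only a constant factor. Otherwise it can cost a power of the sample size.

## 2. Statistical model

Consider one perturbation, one gene and $n$ cells. We condition on all gRNA counts and covariates. Let $p_i\in\{0,1\}$ be the latent perturbation indicator and $m_i$ the gene count. The pairs $(p_i,m_i)$ are independent, with

$$
p_i\sim \mathrm{Bern}(w_i),\qquad m_i\mid p_i\sim \mathrm{NB}_s(d_i\lambda_{p_i}),\qquad \lambda_0=e^{\beta_0},\quad \lambda_1=e^{\beta_0+\beta_1}. \tag{1}
$$

Here $\mathrm{NB}_s(x)$ is the negative binomial law with mean $x$ and size $s\in(0,\infty]$, where $s=\infty$ means Poisson. The exposure $d_i$ is the library size times the covariate factor $\exp(\gamma_m^Tz_i)$. This is BRK's expression model, and the target is the log fold change $\beta_1$. We treat $d_i$ and $s$ as known until Section 4.3. Write $P_{\beta,w}$ for the law of $(m_1,\dots,m_n)$.

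A gRNA model supplies *working probabilities* $t_i\in(0,1)$. These may be any functions of the gRNA counts and covariates, such as the fitted probabilities from BRK's gRNA mixture method. If the gRNA model and its parameters are exact, then $w=t$. We assume only that $w$ belongs to

$$
\mathcal W(\varepsilon)=\{w:\ |\operatorname{logit}w_i-\operatorname{logit}t_i|\le\varepsilon\ \text{ for all } i\}.
$$

Put $t_i(1)=t_i$ and $t_i(0)=1-t_i$, and define $w_i(j)$ in the same way. The effective numbers of unperturbed and perturbed cells are

$$
N_j=\sum_{i=1}^n t_i(j)^2,\qquad j=0,1 .
$$

Fix constants $A,B\ge1$, $\bar\varepsilon>0$ and $0<\rho<1$.

**Assumption 1.** For some $\mu\in(0,1]$, all $d_i$ lie in $[\mu,A\mu]$. Also $\beta\in\Theta=[-B,B]\times[-B,\log 2]$.

**Assumption 2.** $\sum_i t_i\le n/2$ and $\mu N_1\ge1$.

**Assumption 3.** $0\le\varepsilon\le\bar\varepsilon$ and $e^{2\bar\varepsilon}\sum_i t_i(0)t_i(1)\le\rho\sqrt{N_0N_1}$.

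The parameter $\mu$ tracks the sparsity of the gene counts. The one-sided restriction on the fold change suits CRISPR interference, which represses its target. Assumption 3 requires the gRNA counts to stay informative throughout $\mathcal W(\bar\varepsilon)$. In the rare-perturbation example of Section 6, it holds for any fixed $\bar\varepsilon$.

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $A,B,s,\bar\varepsilon,\rho$ and on quantities declared fixed in a statement. They do not depend on $n$, $\mu$, $t$, $\varepsilon$ or $\beta$.

## 3. A lower bound for all methods

Suppose we assign to class $j$ the $k$ cells with the largest values of $t_i(j)$. Let $u_{jk}$ be the largest working error probability among them, that is, the $k$th smallest value of $1-t_i(j)$. Define

$$
\omega_j(x)=\min_{1\le k\le n}\Big\{x\,u_{jk}+\frac1{\sqrt{\mu k}}\Big\}. \tag{2}
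$$

This is a bias-variance tradeoff evaluated at the best threshold. Set $\sigma=(\mu N_1)^{-1/2}$ and

$$
R(b,\varepsilon)=\sigma+\sum_{j=0}^1\min\Big\{\omega_j(\varepsilon|b|),\ \frac{1}{\mu|b|\sqrt{N_j}}\Big\}, \tag{3}
$$

with $1/0=\infty$. Informally, no method can locate $\beta_1$ more precisely than $R(\beta_1,\varepsilon)$. The formal statement follows, and Appendix A proves it.

**Proposition 1.** *Suppose Assumptions 1–3 hold, and fix a compact subset $\Theta^\circ$ of the interior of $\Theta$. For every $\beta\in\Theta^\circ$ and $w\in\mathcal W(\varepsilon/2)$, there are $\beta'\in\Theta$ and $w'\in\mathcal W(\varepsilon)$ such that*

$$
|\beta_1'-\beta_1|\ge cR(\beta_1,\varepsilon),\qquad \mathrm{TV}(P_{\beta,w},P_{\beta',w'})\le0.1 .
$$

*Consequently:*

*(a) Every interval with 95% coverage over $\Theta\times\mathcal W(\varepsilon)$ has length at least $cR(\beta_1,\varepsilon)$ with $P_{\beta,w}$-probability at least $0.8$.*

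*(b) Under one of these two laws, every estimator errs by at least $cR(\beta_1,\varepsilon)/2$ with probability at least $0.45$.*

Taking $w=t$ shows that the cost in (a) is paid even when GLM-EIV is exactly right.

The alternative in the proof has a larger effect and more contamination. In the ambiguous cells these two changes cancel in the mean and are visible only in higher moments. In the confidently classified cells, $\mathcal W(\varepsilon)$ leaves too little room for the cancellation. The boundary between the two groups is the threshold in (2).

If $u_{0k},u_{1k}\le\sigma$ for some $k\ge N_1/2$, then $R\asymp\sigma$ for all $\varepsilon\le\bar\varepsilon$. This gives a sufficient condition for "low background contamination" that can be checked from the working probabilities and the expression level.

## 4. Trimmed moment estimation

### 4.1 Estimation and inference

Let $\Lambda=[e^{-2B},2e^B]$, an interval containing $\lambda_0$ and $\lambda_1$. Define

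$$
Y_i=\frac{m_i}{d_i},\qquad Z_i=\frac{m_i(m_i-1)}{(1+1/s)\,d_i^2}.
$$

Given $p_i$, these have means $\lambda_{p_i}$ and $\lambda_{p_i}^2$. Let $\tilde\Delta$ be the slope in the least squares regression of $Y$ on $t$ and an intercept. Below, $K_1,\dots,K_4$ are sufficiently large constants.

**Trimming step.** Let $S_{jk}$ be the $k$ cells with the largest $t_i(j)$, with ties broken by index. Define

$$
\hat\lambda_{jk}=\frac1k\sum_{i\in S_{jk}}\{Y_i+(j-t_i)\tilde\Delta\},
$$

projected onto $\Lambda$. Put $\hat x=\varepsilon(|\tilde\Delta|+\sigma)$, and let $\hat k_j$ attain the minimum in $\omega_j(\hat x)$. Let $I_j$ be the interval $\hat\lambda_{j\hat k_j}\pm K_3\{\omega_j(\hat x)+\sigma\}$.

**Moment step.** The variable $Z_i-(\lambda_0+\lambda_1)Y_i+\lambda_0\lambda_1$ has mean zero for either value of $p_i$, and hence for every $w_i$. Let $\varsigma=\operatorname{sign}\tilde\Delta$. Call $(l_0,l_1)\in\Lambda^2$ *admissible* if

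$$
\Big|\sum_i t_i(j)\{Z_i-(l_0+l_1)Y_i+l_0l_1\}\Big|\le K_1\sqrt{N_j}/\mu,\qquad j=0,1, \tag{4}
$$

$$
-K_1|\tilde\Delta|\le\varsigma(l_0-\bar Y)\le K_1\sigma,\qquad |\tilde\Delta|/K_1\le\varsigma(l_1-\bar Y)\le K_1|\tilde\Delta| . \tag{5}
$$

Condition (5) determines which root of the quadratic belongs to which class. Let $J_j$ be the smallest closed interval containing $l_j$ for every admissible pair. If $|\tilde\Delta|\le K_2\sigma$, or if no pair is admissible, set $J_j=\Lambda$ instead.

The confidence interval is

$$
\mathcal I=\{\log(l_1/l_0):\ l_0\in I_0\cap J_0,\ l_1\in I_1\cap J_1\}.
$$

**Proposition 2.** *Suppose Assumptions 1–3 hold. For every $\beta\in\Theta$ and $w\in\mathcal W(\varepsilon)$, with probability at least $0.95$, the interval $\mathcal I$ contains $\beta_1$ and has length at most $CR(\beta_1,\varepsilon)$.*

Thus a single procedure attains the lower bound at all effect sizes. Since $R(b/a,\varepsilon)\ge R(b,\varepsilon)/a$ for $a\ge1$, Propositions 1 and 2 also show that the minimax error at 95% confidence has order

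$$
R^*(\varepsilon)=\sup_{|b|\le B}R(b,\varepsilon).
$$

### 4.2 Unknown degree of misspecification

A point estimate can be formed knowing only the upper bound $\bar\varepsilon$. Define

$$
\ell_k=\log\log(16+N_1/k),\qquad v_k=K_4\big\{\sigma+\sqrt{\ell_k/(\mu k)}\big\}.
$$

Following Lepski (1990), choose for each $j$ the largest $k$ such that $|\hat\lambda_{jk}-\hat\lambda_{jk'}|\le4v_{k'}$ for all $k'\le k$. Project this $\hat\lambda_{jk}$ onto $J_j$ to obtain $\hat\lambda_j$, and set $\hat\beta_1=\log(\hat\lambda_1/\hat\lambda_0)$.

Let $R^+$ be defined as $R$, with $\sqrt{\ell_k/(\mu k)}$ replacing $1/\sqrt{\mu k}$ in (2).

**Proposition 3.** *Suppose Assumptions 1–3 hold. For every $\varepsilon\le\bar\varepsilon$, $\beta\in\Theta$ and $w\in\mathcal W(\varepsilon)$, we have $|\hat\beta_1-\beta_1|\le CR^+(\beta_1,\varepsilon)$ with probability at least $0.95$.*

We always have $R^+\le\sqrt{\ell_1}\,R$. Moreover $R^+(b,0)\asymp\sigma$, so the estimator keeps the parametric rate when the working probabilities are exact.

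### 4.3 Estimated covariate effects and size parameter

Proposition 1 gives the analyst $d_i$ and $s$, so it also applies when they must be estimated. The upper bounds extend as follows.

**Proposition 4.** *(a) Fix $K_0$, and replace $d_i$ by any positive estimates $\hat d_i$. Propositions 2 and 3 continue to hold, with the failure probability increased by*

$$
P\big\{\max_i|\log(\hat d_i/d_i)|>K_0(\mu n)^{-1/2}\big\}.
$$

*(b) Let $\mu=1$, and suppose $s$ is unknown within a fixed compact subinterval of $(0,\infty)$. Propositions 2 and 3 continue to hold after a third-moment equation is added to (4).*

For fixed $\mu$ and bounded covariates, part (a) asks only for a root-$n$ estimate of $\gamma_m$. Appendix B proves Propositions 2–4.

## 5. Application I: a fixed gRNA model

Suppose the cells are i.i.d., there are no covariates, and $d_i=\mu$. Let the gRNA count $g$ have the marginal law $(1-\pi)f^g_0+\pi f^g_1$ prescribed by GLM-EIV. Here $0<\pi<1/2$ is fixed. The components are Poisson, or negative binomial with a common known size, and have fixed means $0<\mu_0^g<\mu_1^g$.

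Let $\tau(g)$ be the perturbation probability under this model, and put $t_i=\tau(g_i)$. Fix $\bar\varepsilon>0$ with

$$
e^{2\bar\varepsilon}\,\mathbb E[\tau(1-\tau)]<\{\mathbb E\tau^2\ \mathbb E(1-\tau)^2\}^{1/2}.
$$

Such a value exists by the Cauchy–Schwarz inequality, since $\tau$ is not constant.

**Proposition 5.** *In this setting, let $\mu n\to\infty$. With probability tending to one, Assumptions 2 and 3 hold and, for all $\varepsilon\le\bar\varepsilon$ and $|b|\le B$,*

$$
R(b,\varepsilon)\asymp R^+(b,\varepsilon)\asymp\frac1{\sqrt{\mu n}}+\min\Big\{\varepsilon|b|,\frac1{\mu|b|\sqrt n}\Big\},
$$

$$
R^*(\varepsilon)\asymp\frac1{\sqrt{\mu n}}+\min\Big\{\varepsilon,\ \sqrt{\frac\varepsilon\mu}\;n^{-1/4}\Big\}.
$$

*The lower bound also holds without conditioning on the gRNA counts. It is witnessed by two i.i.d. models with the same gRNA marginal, one of which is an exact GLM-EIV model.*

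For fixed $\mu$, every fixed $\varepsilon\in(0,\bar\varepsilon]$ therefore changes the minimax rate from $n^{-1/2}$ to $n^{-1/4}$. A goodness-of-fit check on the gRNA counts cannot prevent this loss. GLM-EIV itself does not attain the slower rate.

**Proposition 6.** *In the same setting, let $\mu=1$ and fix $\beta_0$ and $\varepsilon\in(0,\bar\varepsilon]$. Let the true perturbation probability $\tilde\tau(g)$ satisfy*

$$
\operatorname{logit}\tilde\tau=\operatorname{logit}\tau-\varepsilon\operatorname{sign}(\tau-\pi).
$$

*Let $\psi_0$ be the GLM-EIV parameter consisting of the above gRNA parameters, the intercept $\beta_0$ and a zero effect. Maximize the GLM-EIV likelihood over a compact neighborhood of $\psi_0$ on which $\mu_0^g<\mu_1^g$ and $0<\pi\le1/2$. For all sufficiently small $|\beta_1|$, the estimated effect converges almost surely to $\vartheta\beta_1+O(\beta_1^2)$, where*

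$$
\vartheta=\operatorname{Cov}(\tau,\tilde\tau)/\operatorname{Var}(\tau)\le1-c\varepsilon .
$$

Attenuation bias thus returns, although the gRNA marginal is exactly of the assumed form. The estimator of Section 4.2 has error of order at most $n^{-1/4}$ on these data.

## 6. Application II: rare perturbations

When perturbations are rare, cells with no gRNA reads form a nearly pure control group. The difficulty is to find a pure perturbed group. Let $\mu=1$ and $N=N_1$. We say that the *margin condition* with fixed exponent $\alpha>0$ holds if, with fixed implicit constants,

$$
u_{1k}\asymp(k/N)^\alpha\quad(1\le k\le N),\qquad u_{0,\lceil N\rceil}\lesssim N^{-1/2}. \tag{6}
$$

**Proposition 7.** *Suppose Assumptions 1–3 and (6) hold with $\mu=1$.*

*(a) For $|b|\le B$,*

$$
R(b,\varepsilon)\asymp N^{-1/2}\min\Big\{(1+\varepsilon|b|\sqrt N)^{\frac1{2\alpha+1}},\frac1{|b|}\Big\},\qquad R^*(\varepsilon)\asymp N^{-1/2}(1+\varepsilon\sqrt N)^{\frac1{2\alpha+2}} .
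$$

*(b) Let $N$ be sufficiently large, and put $Q_N=(\log\log N)^{\alpha/(2\alpha+1)}$. Then $R^+\le CQ_NR$. Conversely, for every estimator there are $\varepsilon\le\bar\varepsilon$, $\beta\in\Theta$ and $w\in\mathcal W(\varepsilon)$ at which its error is at least $cQ_NR(\beta_1,\varepsilon)$ with probability at least $0.4$.*

For fixed $\varepsilon>0$, the minimax rate is $N^{-(2\alpha+1)/(4\alpha+4)}$. The threshold term alone has worst case $N^{-\alpha/(2\alpha+1)}$, which is slower by a power of $N$ for every $\alpha$. For $\alpha=2$, the two rates are $N^{-5/12}$ and $N^{-2/5}$. Part (b) gives the exact order of the cost of selecting the threshold from the data, measured against the optimum at each effect size.

BRK's negative binomial gRNA model produces condition (6).

**Proposition 8.** *Take the covariate-free gRNA model of Section 5 with fixed finite size $s^g$ and fixed means. Put $\theta_j=\mu_j^g/(s^g+\mu_j^g)$, and suppose*

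$$
\alpha=\frac{\log\theta_0}{\log\theta_1}-1>1,\qquad \pi=n^{-\zeta},\qquad \frac{\alpha}{3\alpha+1}<\zeta<\frac{\alpha}{\alpha+1}.
$$

*Fix any $\bar\varepsilon$ and let $\mu=1$. For large $n$, with probability at least $0.95$, Assumptions 2 and 3 and condition (6) hold, and $N\asymp n\pi^{1+1/\alpha}(\log n)^{s^g-1}$.*

Appendix C proves Propositions 5–8.

## 7. Discussion

BRK found a bias-variance tradeoff in one estimator. Under Assumptions 1–3, a tradeoff of the same kind limits every method that tolerates errors in the gRNA model. Knowledge of the expression family helps only through the term $1/(\mu|\beta_1|\sqrt{N_j})$. That term is large for weak effects and sparsely expressed genes.

The closest result on inexact membership probabilities that we know of is due to Kurbucz (2026). He derives the sharp worst-case limiting bias of particular linear moment estimators under bounded calibration error. We bound all procedures in finite samples, and find that the optimal error can vanish at a fixed level of misspecification.

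The two terms in (3) also have separate precedents. Jochmans, Henry and Salanié (2017) estimate mixtures from tail observations. For Pareto tails with index ratio $1+\alpha$, their rate approaches $n^{-\alpha/(2\alpha+1)}$, the analogue of our threshold term. Chen, Hu and Lewbel (2008), Hahn and Xia (2016), and DiTraglia and García-Jimeno (2019) use the shape of the outcome distribution to correct for misclassification. The last of these papers observes that identification is weak for small effects, and combines moment equations with bounds. Our contribution is the optimal combination (3), its matching lower bound, and the rates that follow from it.

The results have several limits. We have not optimized the constants or assessed the procedure on data. The moment step relies on the expression family being correct. The class $\mathcal W(\varepsilon)$ does not impose exact independence between the perturbation and the covariates, which could carry extra information when covariates are present. Finally, we treat one gene at a time, as BRK do. A perturbation that affects many genes may be easier to calibrate by analyzing them jointly.

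## Appendix A. Theoretical details for the lower bound

### A.1 Organization

Section A.2 collects notation. Section A.3 bounds the divergence between count mixtures in terms of their moments. Section A.4 constructs the alternatives, and Section A.5 proves Proposition 1.

### A.2 Notation

Write $\Delta=\lambda_1-\lambda_0$, so that $|\Delta|\asymp|\beta_1|$. Assumption 2 gives $N_0\ge n/4$, $N_0\ge N_1$ and $\sigma\le1$. For $w\in\mathcal W(\varepsilon)$,

$$
e^{-\varepsilon}\le \frac{w_i(j)}{t_i(j)}\le e^{\varepsilon},\qquad |w_i-t_i|\le(e^\varepsilon-1)\,t_i(0)t_i(1). \tag{7}
$$

When comparing $P_{\beta',w'}$ with $P_{\beta,w}$, let $\chi_i^2$ be the chi-squared divergence of the first law of $m_i$ from the second. By independence,

$$
\mathrm{TV}(P_{\beta',w'},P_{\beta,w})\le\tfrac12\Big\{\exp\Big(\sum_i\chi_i^2\Big)-1\Big\}^{1/2}. \tag{8}
$$

### A.3 Divergence between count mixtures

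Fix $d\in[\mu,A\mu]$, and let $f_x$ be the mass function of $\mathrm{NB}_s(dx)$.

**Lemma 1.** *There is a constant $c_0>0$ with the following property. Let $\lambda\in\Lambda$, and suppose that $D\le\lambda$ or $\mu D^2\le4c_0$. Let $\nu$ be a finitely supported signed measure on $(0,\infty)\cap[\lambda-D,\lambda+D]$, and put $M_h=\int(x-\lambda)^h\,d\nu(x)$. Suppose that, for some $h_0\in\{1,2\}$, we have $M_h=0$ for $h<h_0$ and $|M_h|\le ah^2D^{h-h_0}$ for $h\ge h_0$. Then*

$$
\sum_{m\ge0}\frac{\{\int f_x(m)\,d\nu(x)\}^2}{f_\lambda(m)}\le Ca^2\mu^{h_0}.
$$

**Proof.** Let $\kappa=d/\{\lambda(1+d\lambda/s)\}$, so that $\kappa\le C\mu$. With $\bar\lambda=\max\Lambda$, put $z_0=A\bar\lambda/(1+A\bar\lambda/s)<s$. Then $\kappa\lambda^2\le z_0$. For small enough $c_0$, either condition on $D$ therefore gives $\kappa D^2\le z_0$.

For $x,y$ in the support of $\nu$, summing the negative binomial series gives

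$$
\sum_m\frac{f_x(m)f_y(m)}{f_\lambda(m)}=\Big\{1-\frac{\kappa(x-\lambda)(y-\lambda)}s\Big\}^{-s}=\sum_{h\ge0}a_h\kappa^h(x-\lambda)^h(y-\lambda)^h,
$$

where $a_h=s(s+1)\cdots(s+h-1)/(h!\,s^h)$. For $s=\infty$, the middle expression is $\exp\{\kappa(x-\lambda)(y-\lambda)\}$ and $a_h=1/h!$. Integrating against $\nu\otimes\nu$ gives

$$
\sum_h a_h\kappa^hM_h^2\le a^2\kappa^{h_0}\sum_{h\ge h_0}a_hh^4z_0^{h-h_0}.
$$

The last series converges because its radius of convergence is $s>z_0$. $\square$

### A.4 Enlarging the effect while preserving the mean

Fix $j\in\{0,1\}$, a set of cells $H$ and $0<\delta\le|\Delta|$. Keep $\lambda_{1-j}$ unchanged, and define

$$
\lambda_j'=\lambda_j+\delta\operatorname{sign}(\lambda_j-\lambda_{1-j}),\qquad
w_i'(j)=\begin{cases}w_i(j),&i\in H,\\[2pt] w_i(j)\dfrac{|\Delta|}{|\Delta|+\delta},&i\notin H.\end{cases} \tag{9}
$$

**Lemma 2.** *Suppose $w\in\mathcal W(\bar\varepsilon)$, $\mu\Delta^2\le c_0$, and the new parameter $\beta'$ lies in $\Theta$. Then $|\beta_1'-\beta_1|\asymp\delta$ and*

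$$
\chi_i^2\le C\delta^2\{\mu\,\mathbb 1(i\in H)+\mu^2\Delta^2t_i(j)^2\}.
$$

*For $i\notin H$, we also have*

$$
|\operatorname{logit}w_i'-\operatorname{logit}w_i|\le \frac{C\delta}{|\beta_1|\,t_i(1-j)} .
$$

**Proof.** The first claim holds because $\Lambda$ is a compact subset of $(0,\infty)$. Outside $H$, the odds of class $j$ are divided by $1+\delta/\{|\Delta|w_i(1-j)\}$. Together with (7), this proves the last claim.

For the divergence bound, let $\lambda$ be whichever of $\lambda_0,\lambda_1$ has the larger weight in cell $i$. The original mass function is at least $f_\lambda/2$. Let $\nu$ be the new mixing distribution minus the original one. It is supported within $D=2|\Delta|$ of $\lambda$, and $\mu D^2\le4c_0$.

If $i\in H$, then $\int\varphi\,d\nu=w_i(j)\{\varphi(\lambda_j')-\varphi(\lambda_j)\}$. Lemma 1 applies with $h_0=1$ and $a=\delta$.

If $i\notin H$, then $w_i'(j)(\lambda_j'-\lambda_{1-j})=w_i(j)(\lambda_j-\lambda_{1-j})$. In divided difference notation,

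$$
\int\varphi\,d\nu=w_i(j)(\lambda_j-\lambda_{1-j})\big(\varphi[\lambda_{1-j},\lambda_j']-\varphi[\lambda_{1-j},\lambda_j]\big)=w_i(j)|\Delta|\,\delta\;\varphi[\lambda_{1-j},\lambda_j,\lambda_j'] .
$$

The last factor equals $\varphi''/2$ at an intermediate point. Lemma 1 therefore applies with $h_0=2$ and $a=w_i(j)|\Delta|\delta$, and (7) completes the proof. $\square$

### A.5 Proof of Proposition 1

Let $r_j$ be the $j$th minimum in (3) at $b=\beta_1$, and choose $j$ so that $r_j$ is the larger of the two. Let $K\ge2$ be a large constant and $c_1$ a small one.

*Case 1: $r_j\le K\sigma$.* Here $R\lesssim\sigma$. Keep $w$ and $\lambda_0$, and set $\lambda_1'=\lambda_1+c_1\sigma$. For small $c_1$ we have $\beta'\in\Theta$, so $\lambda_1$ and $\lambda_1'$ lie in $(0,2\lambda_0]$. They also lie in $(0,2\lambda_1]$.

Take $\lambda=\lambda_0$ if $w_i\le1/2$, and $\lambda=\lambda_1$ otherwise. Lemma 1 with $D=\lambda$, $h_0=1$ and $a=c_1\sigma w_i$ gives $\chi_i^2\le Cc_1^2\sigma^2\mu t_i^2$. Hence $\sum_i\chi_i^2\le Cc_1^2$.

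*Case 2: $r_j>K\sigma$.* Here $R\le3r_j$. Since $K\sigma<r_j\le1/(\mu|\beta_1|\sqrt{N_1})$, we have $\mu\beta_1^2<K^{-2}$. Thus $\mu\Delta^2\le c_0$ for large $K$. Taking $k=n$ in (2) gives $r_j\le\varepsilon|\beta_1|+\sigma$, and so $r_j\le2\varepsilon|\beta_1|$.

Apply (9) with

$$
\delta=c_1r_j,\qquad H=\{i:\ \varepsilon|\beta_1|\,t_i(1-j)\le r_j/2\}.
$$

For small $c_1$, we have $\delta\le|\Delta|$ and $\beta'\in\Theta$. Outside $H$, the log odds change by at most $2Cc_1\varepsilon\le\varepsilon/2$. Hence $w'\in\mathcal W(\varepsilon)$.

If $H$ is nonempty, taking $k=|H|$ in (2) gives $r_j\le r_j/2+(\mu|H|)^{-1/2}$. In all cases, therefore, $\mu|H|r_j^2\le4$. The definition of $r_j$ also gives $\mu^2\beta_1^2N_jr_j^2\le1$. Lemma 2 yields $\sum_i\chi_i^2\le Cc_1^2$.

In both cases $|\beta_1'-\beta_1|\ge cR$, and (8) gives $\mathrm{TV}\le0.1$ for small $c_1$.

Under $P_{\beta,w}$, a valid interval contains $\beta_1$ with probability at least $0.95$ and $\beta_1'$ with probability at least $0.85$. This proves (a). An estimator cannot be within less than $cR/2$ of both values, so its two error probabilities sum to at least $1-\mathrm{TV}\ge0.9$. This proves (b). $\square$

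## Appendix B. Details of estimation and inference

### B.1 The pilot estimate

Define the $2\times2$ matrix $G_{jl}=\sum_it_i(j)w_i(l)$. By (7) and Assumption 3, the normalized matrix with entries $G_{jl}/\sqrt{N_jN_l}$ has entries in $[0,e^{\bar\varepsilon}]$. Its diagonal entries are at least $e^{-\bar\varepsilon}$, and its off-diagonal entries are at most $\rho e^{-\bar\varepsilon}$. Its determinant is therefore at least $e^{-2\bar\varepsilon}(1-\rho^2)$, and its inverse is bounded. For any function $q$, it follows that

$$
\Big|\sum_lG_{jl}\,q(\lambda_l)\Big|\le a\sqrt{N_j}\ \text{ for both } j\quad\Longrightarrow\quad|q(\lambda_j)|\le \frac{Ca}{\sqrt{N_j}}\ \text{ for both }j. \tag{10}
$$

Direct expansion gives $\det G=n\sum_i(t_i-\bar t)w_i$. Since $N_0\asymp n$, this sum has order $N_1$. Taking $w=t$ shows that $V=\sum_i(t_i-\bar t)^2\asymp N_1$. Hence $\mathbb E\tilde\Delta=\vartheta\Delta$, where $\vartheta=V^{-1}\sum_i(t_i-\bar t)w_i$ satisfies

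$$
\vartheta\asymp1,\qquad|\vartheta-1|\le\|w-t\|_2/\sqrt V\lesssim\varepsilon .
$$

The $h$th factorial moment of $m_i$ is $O(\mu^h)$. Therefore $\operatorname{Var}Y_i\lesssim\mu^{-1}$ and $\operatorname{Var}Z_i\lesssim\mu^{-2}$. By Chebyshev's inequality, the following event $\mathcal E$ has probability at least $0.99$ for a large constant $K$:

$$
\Big|\sum_it_i(j)(Y_i-\mathbb EY_i)\Big|\le K\sqrt{\frac{N_j}\mu},\qquad\Big|\sum_it_i(j)(Z_i-\mathbb EZ_i)\Big|\le K\frac{\sqrt{N_j}}\mu,\qquad j=0,1.
$$

We have $1=t_i(0)+t_i(1)$, $t_i-\bar t=(1-\bar t)t_i(1)-\bar t\,t_i(0)$ and $\bar t^2N_0\le N_1$. On $\mathcal E$ these facts give

$$
|\bar Y-\lambda_0-\bar w\Delta|\lesssim\sigma,\qquad|\tilde\Delta-\vartheta\Delta|\lesssim\sigma . \tag{11}
$$

In particular, $|\tilde\Delta|+\sigma\asymp|\beta_1|+\sigma$ and $|\tilde\Delta-\Delta|\lesssim\varepsilon|\beta_1|+\sigma$.

### B.2 The trimming step

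Let $\xi_{jk}=k^{-1}\sum_{i\in S_{jk}}(Y_i-\mathbb EY_i)$. We have

$$
Y_i+(j-t_i)\tilde\Delta-\lambda_j=(Y_i-\mathbb EY_i)+\Delta(w_i-t_i)+(j-t_i)(\tilde\Delta-\Delta).
$$

On $S_{jk}$ we have $|j-t_i|\le u_{jk}$. By (7) and (11), on $\mathcal E$ and for all $k$,

$$
|\hat\lambda_{jk}-\lambda_j|\le|\xi_{jk}|+C\varepsilon|\beta_1|u_{jk}+C\sigma . \tag{12}
$$

We use the Hájek–Rényi inequality in the following form. If $\xi_k$ is the average of the first $k$ of a sequence of independent centered variables with variances at most $v$, then

$$
P\Big(\max_{k\ge k_0}|\xi_k|>a\Big)\le\frac{2v}{k_0a^2}. \tag{13}
$$

Put $x=\varepsilon(|\beta_1|+\sigma)$. On $\mathcal E$ we have $\hat x\asymp x$, and so $\omega_j(\hat x)\asymp\omega_j(x)$. Since $(\mu\hat k_j)^{-1/2}\le\omega_j(\hat x)$, the index $\hat k_j$ is at least the nonrandom number $k_0=c/\{\mu\,\omega_j(x)^2\}$. By (13), outside a further event of probability $0.01$, we have $|\xi_{j\hat k_j}|\lesssim\omega_j(x)$ for both $j$.

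Now (12) shows that $\lambda_j\in I_j$ for large $K_3$. Also $\omega_j(x)\le\omega_j(\varepsilon|\beta_1|)+\bar\varepsilon\sigma$, so

$$
\operatorname{length}(I_j)\lesssim\sigma+\omega_j(\varepsilon|\beta_1|). \tag{14}
$$

### B.3 The moment step and proof of Proposition 2

**Lemma 3.** *Choose $K_1$ and then $K_2$ large enough. On $\mathcal E$, we have $\lambda_j\in J_j$ for both $j$. If in addition $|\tilde\Delta|>K_2\sigma$, then $\operatorname{length}(J_j)\lesssim1/(\mu|\beta_1|\sqrt{N_j})$.*

**Proof.** We may assume $|\tilde\Delta|>K_2\sigma$. For large $K_2$, (11) shows that $\Delta$ has sign $\varsigma$, that $|\Delta|\asymp|\tilde\Delta|$, and that $|\Delta|\ge cK_2\sigma$. These constants do not depend on $K_2$. We treat $\Delta>0$. The other case follows by reversing signs.

By (7) and Assumption 2, $1-\bar w\ge e^{-\bar\varepsilon}/2$. Hence the true pair satisfies (5), by (11). It satisfies (4) by the definition of $\mathcal E$. So $\lambda_j\in J_j$.

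Now let $(l_0,l_1)$ be any admissible pair. By (5) and (11), for large $K_2$,

$$
l_1-\lambda_0\ge|\tilde\Delta|/K_1-C\sigma\gtrsim\Delta,\qquad\lambda_1-l_0\ge(1-\bar w)\Delta-(C+K_1)\sigma\gtrsim\Delta .
$$

With $q(x)=(x-l_0)(x-l_1)$, this gives

$$
|l_j-\lambda_j|\lesssim|q(\lambda_j)|/|\Delta| . \tag{15}
$$

On $\mathcal E$, the sum in (4) differs from $\sum_lG_{jl}q(\lambda_l)$ by $O(\sqrt{N_j}/\mu)$, uniformly over $\Lambda^2$. By (10), $|q(\lambda_j)|\lesssim1/(\mu\sqrt{N_j})$. Substituting this in (15) completes the proof. $\square$

With probability at least $0.98$, we therefore have $\lambda_j\in I_j\cap J_j$ for both $j$. If $|\tilde\Delta|>K_2\sigma$, then (14) and Lemma 3 bound the length of each intersection by $CR$. Otherwise $|\beta_1|\lesssim\sigma$, and (14) with $k=n$ in (2) bounds it by $C\sigma$. The logarithm is Lipschitz on $\Lambda$, so Proposition 2 follows. $\square$

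### B.4 Proof of Proposition 3

For $m\ge1$ we have $P(m_i=m)\le C\mu e^{-cm}$. Hence $\mathbb E\exp\{a(m_i-\mathbb Em_i)\}\le\exp(C\mu a^2)$ for $|a|$ below a constant. Doob's maximal inequality and the Chernoff bound give

$$
P\Big\{\max_{k\le k'}k|\xi_{jk}|>C\big(\sqrt{k'y/\mu}+y/\mu\big)\Big\}\le2e^{-y}.
$$

Apply this to the blocks $N_12^{-h-1}<k\le N_12^{-h}$, for $h\ge0$, with $y=C\log(h+2)\lesssim\ell_k$. For $k>N_1$, apply (13). With probability at least $0.98$, for all $j$ and $k$,

$$
|\xi_{jk}|\lesssim\sigma+\sqrt{\ell_k/(\mu k)}+\ell_k/(\mu k).
$$

The error of $\hat\lambda_{jk}$ is bounded because of the projection onto $\Lambda$, so the last term may be dropped when bounding that error. On the intersection with $\mathcal E$, (12) gives

$$
|\hat\lambda_{jk}-\lambda_j|\le x_k+v_k,\qquad x_k=C\varepsilon|\beta_1|u_{jk}.
$$

The sequence $x_k$ is nondecreasing, $v_k$ is decreasing, and $v_{k+1}\ge v_k/2$.

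Let $k^*$ be the largest $k$ with $x_k\le v_k$, or $k^*=1$ if there is none. This index passes the selection rule. The selected estimate therefore has error at most $x_{k^*}+5v_{k^*}$.

If $x_1>v_1$, this error is at most $6x_1\le6\min_kx_k$. Otherwise it is at most $6v_{k^*}$. In that case $v_k\ge v_{k^*}$ for $k\le k^*$, and $x_k>v_{k^*+1}\ge v_{k^*}/2$ for $k>k^*$. In both cases the error is at most $12\min_k(x_k+v_k)$.

Since $\lambda_j\in J_j$, projection onto $J_j$ does not increase the error, and it bounds the error by the length of $J_j$. The two cases at the end of Section B.3 now give the bound $CR^+$. $\square$

### B.5 Proof of Proposition 4

**(a)** On the event $\max_i|\log(\hat d_i/d_i)|\le K_0(\mu n)^{-1/2}$, each of the nonnegative variables $Y_i$ and $Z_i$ is multiplied by $1+O((\mu n)^{-1/2})$. On $\mathcal E$, since $\mu n\ge1$,

$$
\sum_it_i(j)Y_i\lesssim\sqrt{nN_j},\qquad\sum_it_i(j)Z_i\lesssim\sqrt{nN_j}+\sqrt{N_j}/\mu .
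$$

The inequalities defining $\mathcal E$ therefore persist with a larger $K$ and the original centering. Each $\xi_{jk}$ changes by at most $C\sigma(1+|\xi_{jk}|)$. The preceding proofs use the data only through these bounds.

**(b)** Put $\phi=1/s$ and $F_{hi}=m_i(m_i-1)\cdots(m_i-h+1)/d_i^h$. For a candidate triple $(l_0,l_1,\phi')$, with $1/\phi'$ in the given interval, define

$$
U_i=\frac{F_{2i}}{1+\phi'}-(l_0+l_1)F_{1i}+l_0l_1,\qquad
\tilde U_i=\frac{F_{3i}}{(1+\phi')(1+2\phi')}-\frac{(l_0+l_1)F_{2i}}{1+\phi'}+l_0l_1F_{1i}.
$$

Replace (4) by the requirement that, for some such $\phi'$ and both $j$, the sums $\sum_it_i(j)U_i$ and $\sum_it_i(j)\tilde U_i$ are at most $K_1\sqrt{N_j}$ in absolute value. Define $\mathcal E$ using $F_1$, $F_2$ and $F_3$. The true triple is admissible on $\mathcal E$, because $U_i$ and $\tilde U_i$ then have mean zero. The trimming step does not involve $s$, and (15) still holds. It remains to bound $q(\lambda_j)$ when $|\tilde\Delta|>K_2\sigma$.

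Let $U(\lambda)$ and $\tilde U(\lambda)$ be the conditional means given $\lambda_{p_i}=\lambda$. The conditional means of $F_1,F_2,F_3$ are $\lambda$, $(1+\phi)\lambda^2$ and $(1+\phi)(1+2\phi)\lambda^3$. Hence

$$
U(\lambda)=q(\lambda)+\frac{\phi-\phi'}{1+\phi'}\lambda^2,\qquad
\tilde U(\lambda)-\lambda U(\lambda)=\frac{\phi-\phi'}{1+\phi'}\lambda^2\,\Psi(\lambda), \tag{16}
$$

where $\Psi(\lambda)=2(1+\phi)\lambda/(1+2\phi')-l_0-l_1$. By (10), an admissible triple has $|U(\lambda_j)|+|\tilde U(\lambda_j)|\lesssim N_j^{-1/2}$. Thus $|\phi-\phi'|\,|\Psi(\lambda_j)|\lesssim N_j^{-1/2}$.

By (5) and (11), both $l_0$ and $l_1$ are within $C|\Delta|$ of $\lambda_0$. The first identity in (16) then gives $|\phi-\phi'|\lesssim\Delta^2+N_0^{-1/2}\lesssim|\Delta|$. Consequently,

$$
\Psi(\lambda_0)=-\frac{2\phi\lambda_0}{1+2\phi}+O(|\Delta|).
$$

Since $\phi$ is bounded away from zero, $|\Psi(\lambda_0)|\gtrsim1$ whenever $|\Delta|$ is below a small constant. In that case $|\phi-\phi'|\lesssim N_0^{-1/2}$, and (16) gives $|q(\lambda_j)|\lesssim N_j^{-1/2}$, as in Lemma 3.

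If $|\Delta|$ exceeds that constant, then $|\Psi(\lambda_1)-\Psi(\lambda_0)|\gtrsim1$. Hence $|\phi-\phi'|\lesssim\sigma$. By (15) and (16), $\operatorname{length}(J_j)\lesssim\sigma$, which suffices. $\square$

## Appendix C. Details of the applications

### C.1 Proof of Proposition 5

The law of large numbers gives $N_0\asymp N_1\asymp n$ and Assumptions 2 and 3, for a suitable $\rho$. Since $\tau(g)\ge\tau(0)>0$, we have $u_{0k}\ge\tau(0)$ for all $k$. Thus $\omega_0(x)\gtrsim x$. Taking $k=n$ bounds both $\omega_j(x)$ and its analogue in $R^+$ by $x+C\sigma$. This proves the formula for $R$ and $R^+$. Maximizing over $b$ gives $R^*$.

For the unconditional statement, take $w=t$ and let $r=\min\{\varepsilon|\beta_1|,1/(\mu|\beta_1|\sqrt n)\}$. If $r\le K(\mu n)^{-1/2}$, use Case 1 of Section A.5 with shift $c_1(\mu n)^{-1/2}$. Otherwise $\mu\Delta^2\le c_0$, and we use (9) with $j=0$, $H=\emptyset$ and $\delta=c_1r$. The log odds then change by at most $Cc_1\varepsilon/\tau(0)\le\varepsilon$.

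In both cases $w_i'$ is a nonrandom function of $g_i$, and $\chi_i^2\le Cc_1^2/n$ for every value of $g_i$. Drawing $g_i$ from the common marginal and then $p_i$ given $g_i$ defines the two i.i.d. models. Inequality (8) applies to their joint laws. $\square$

### C.2 Proof of Proposition 6

Let $\mathcal L(\psi,b)$ be the expected GLM-EIV log likelihood of one cell at the parameter $\psi$, when the true effect is $b$. On the compact parameter set, the log likelihood and its derivatives are bounded by polynomials in $(m,g)$. The true law has exponential tails. Thus $\mathcal L$ is smooth, and the uniform law of large numbers applies.

At $b=0$, the true law of $(m,g)$ is the GLM-EIV law at $\psi_0$. No other parameter gives this law. Indeed, the gRNA components are proportional to a common function of $g$ times $\theta_0^g$ and $\theta_1^g$, for distinct $\theta_0,\theta_1$. Distinct geometric sequences are linearly independent, so the marginal determines the gRNA parameters. Constancy of $\mathbb E[m\mid g]$ then forces a zero effect and determines the intercept. Hence $\psi_0$ is the unique maximizer of $\mathcal L(\cdot,0)$.

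At $\psi_0$, the variables $m$ and $g$ are independent. Put $S(m)=(m-\lambda_0)/(1+\lambda_0/s)$. The scores for the intercept and the effect are $S(m)$ and $\tau(g)S(m)$. The gRNA scores depend only on $g$, so they are orthogonal to every function of the form $h(g)S(m)$. They are linearly independent because $\theta_0^g$, $g\theta_0^g$, $\theta_1^g$ and $g\theta_1^g$ are. The Fisher information $I$ is therefore block diagonal and nonsingular.

By compactness and the implicit function theorem, $\mathcal L(\cdot,b)$ has a unique maximizer $\psi(b)$ for small $b$, and $\psi(b)$ is smooth. The maximum likelihood estimator converges to it almost surely.

The derivative in $b$ of the true log density at $b=0$ is $\tilde\tau(g)S(m)$. Hence

$$
\psi'(0)=I^{-1}\,\mathbb E[\text{score}\cdot\tilde\tau(g)S(m)].
$$

Its gene block consists of the least squares coefficients of $\tilde\tau$ on $(1,\tau)$, so its effect coordinate is $\vartheta$. Finally, $\mathbb E\tau=\pi$ and $|\tilde\tau-\tau|\ge(1-e^{-\varepsilon})\tau(1-\tau)$. Therefore

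$$
1-\vartheta=\frac{\mathbb E\big[|\tau-\pi|\,|\tilde\tau-\tau|\big]}{\operatorname{Var}(\tau)}\ge c\varepsilon.\qquad\square
$$

### C.3 Proof of Proposition 7

**Rates.** By (6), $\omega_0(x)\lesssim\sigma$ for bounded $x$. The same holds for its analogue in $R^+$.

Put $X=1+x\sqrt N$ and $k_x=NX^{-2/(2\alpha+1)}$, so that $1\lesssim k_x\le N$. Taking $k\asymp k_x$ in (2) gives the upper bound in

$$
\sigma+\omega_1(x)\asymp\sigma X^{1/(2\alpha+1)} .
$$

The lower bound is immediate if $X\le2$. If $X>2$, it follows from the second term of (2) when $k\le k_x$, and from the first term when $k>k_x$. This proves the formula for $R$.

Let $b^*=(1+\varepsilon\sqrt N)^{-1/(2\alpha+2)}$. Both entries of the minimum in that formula have order $1/b^*$ at $b=b^*$. One is nondecreasing in $|b|$ and the other is decreasing, which gives $R^*$.

To bound $R^+$, take an integer $k\le N$ with $k\asymp\min\{N,k_x\ell_1^{1/(2\alpha+1)}\}$. Since $\ell_k\le\ell_1$, and $\ell_k\lesssim1$ when $k\asymp N$, both terms are at most $CQ_N\sigma X^{1/(2\alpha+1)}$. Hence $R^+\lesssim Q_NR$.

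**Cost of adaptation.** Let $\eta=1/(8+4\alpha)$ and $z^2=c_2\log\log N$, where $c_2$ is a small constant. Let $P_0$ be the law with $w=t$ and $\beta=(0,-N^{-2\eta})$. Define

$$
k_a=\lceil N^{1-2\eta}\rceil\,\lceil\log N\rceil^{2a},\qquad a=1,\dots,M,
$$

where $M$ is the largest index with $k_M\le N^{1-\eta}$. Then $M\asymp\log N/\log\log N$.

Let $P_a$ be the alternative (9) with

$$
j=1,\qquad\delta_a=z/\sqrt{k_a},\qquad H_a=\{i:\ t_i(0)<u_{1k_a}\}.
$$

We have $|H_a|<k_a$, and Lemma 2 applies for large $N$. The probabilities defining $P_a$ lie in $\mathcal W(\varepsilon_a)$, where

$$
\varepsilon_a=\frac{C\delta_a}{|\beta_1|u_{1k_a}}\lesssim zN^{-1/2+(3+2\alpha)\eta}\longrightarrow0 .
$$

Let $L_a=dP_a/dP_0$, and let $\chi_{a,i}^2$ be the divergence in cell $i$. Lemma 2 gives $\chi_{a,i}\le C\delta_a\{\mathbb 1(i\in H_a)+|\Delta|t_i\}$. For $a\le a'$, independence and the Cauchy–Schwarz inequality give

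$$
\begin{aligned}
\log\mathbb E_0[L_aL_{a'}]&\le\sum_i\chi_{a,i}\chi_{a',i}\le C\delta_a\delta_{a'}\big(k_a+|\Delta|k_{a'}+\Delta^2N\big)\\
&\le Cz^2\big(\sqrt{k_a/k_{a'}}+N^{-3\eta/2}+N^{-2\eta}\big).
\end{aligned}
$$

This tends to zero uniformly over $a<a'$. For $a=a'$ it is at most $\frac12\log\log N$ if $c_2$ is small. Hence

$$
\chi^2\Big(\frac1M\sum_aP_a,\ P_0\Big)\le\frac{\sqrt{\log N}}M+o(1)\longrightarrow0 .
$$

Given an estimator, let $\mathcal F$ be the event that it lies within $N^{-1/2+\eta/4}$ of $\beta_1$. If $P_0(\mathcal F)\le1/2$, the claim holds at $P_0$ with $\varepsilon=0$, because $R(\beta_1,0)\le3N^{-1/2}$.

Otherwise $P_a(\mathcal F)\ge0.4$ for some $a$. Since $\delta_a\ge zN^{-1/2+\eta/2}$, the error under $P_a$ on $\mathcal F$ is at least $c\delta_a$. The effect $\beta_1'$ under $P_a$ satisfies $|\beta_1'|\asymp|\beta_1|$. Taking $k=\lceil k_az^{-2/(2\alpha+1)}\rceil$ in (2) gives

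$$
R(\beta_1',\varepsilon_a)\lesssim\sigma+\delta_a(k/k_a)^\alpha+k^{-1/2}\lesssim\delta_az^{-2\alpha/(2\alpha+1)}\asymp\delta_a/Q_N .\qquad\square
$$

### C.4 Proof of Proposition 8

We have $f_1^g(g)\asymp(g+1)^{s^g-1}\theta_1^g$, and the working odds have order $\pi\theta_1^{-\alpha g}$. Let $g^*$ be the first count at which these odds reach one. Then

$$
g^*\asymp\log n,\qquad\theta_1^{\alpha g^*}\asymp\pi,\qquad\frac{\tau(g)}{1-\tau(g)}\asymp\theta_1^{\alpha(g^*-g)} .
$$

Put $\bar N=n\pi f_1^g(g^*)$. Then $\bar N\asymp n\pi^{1+1/\alpha}(\log n)^{s^g-1}$, and the conditions on $\zeta$ give $\bar N\to\infty$ and $\pi^2\bar N\to0$.

We have $\mathbb EN=n\pi\sum_gf_1^g(g)\tau(g)$. Up to polynomial factors in $|g-g^*|$, the summands decay away from $g^*$ with ratio $\theta_1$ on the right and $\theta_1^{\alpha-1}$ on the left. So $\mathbb EN\asymp\bar N$. Since $\operatorname{Var}N\le\mathbb EN$, we have $N\asymp\bar N$ with probability tending to one. Similarly $\sum_it_i\asymp n\pi$, which is $o(\sqrt{nN})$ because $\alpha>1$. This gives Assumptions 2 and 3 for any fixed $\bar\varepsilon$.

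With probability tending to one, a fixed fraction of cells have $g_i=0$. Since $N=o(n)$, it follows that $u_{0,\lceil N\rceil}=\tau(0)\asymp\pi\lesssim N^{-1/2}$.

Also with probability tending to one, all counts are below $C\log n$. For $g^*\le g\le C\log n+1$,

$$
nP(g_i\ge g)\asymp n\pi f_1^g(g)\asymp\bar N\theta_1^{\,g-g^*}.
$$

Generate the counts by applying the upper quantile function to independent uniform variables. With probability at least $0.99$, the $k$th smallest uniform has order $k/n$ simultaneously for all $k$. This follows from the representation of uniform order statistics by sums of exponential variables and the strong law of large numbers.

Let $g_{(k)}$ be the $k$th largest count, where $k\le N$. If $g_{(k)}\ge g^*$, then $\theta_1^{\,g_{(k)}-g^*}\asymp k/N$, and so $u_{1k}=1-\tau(g_{(k)})\asymp(k/N)^\alpha$. If $g_{(k)}<g^*$, then $k\gtrsim N$ and $u_{1k}\ge1/2$, which gives the same conclusion. $\square$

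## Appendix D. Additional related work

Several of the tools above are standard. Bounded odds ratios were used for sensitivity analysis by Tan (2006). The pilot estimate is regression calibration (Carroll et al., 2006). Recovering two support points as the roots of a quadratic is the classical method of moments (Lindsay, 1989). The series in Lemma 1 is the orthogonal expansion for a quadratic variance family (Morris, 1982). The passage from two close laws to a bound on interval length follows Low (1997).

Moment matching and rates such as $n^{-1/4}$ are familiar for mixtures without side information (Chen, 1995; Gadat et al., 2016; Heinrich and Kahn, 2018). Armstrong and Kolesár (2021) obtain near-optimal intervals under misspecification of order $n^{-1/2}$, whereas $\varepsilon$ here may be fixed. An iterated-logarithm cost for choosing a threshold appears in tail index estimation (Carpentier and Kim, 2015), and the use of many scales in Section C.3 is the same general device.
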